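# On the Complexity Proof for Accelerated Proximal Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved the $O(\sqrt{L/\epsilon})$ iteration complexity of three accelerated proximal gradient methods by three separate calculations. We prove his results, including the duality gap bounds, by one short argument. The slack in each estimate is a convex function of the comparison point, and the method itself computes a minimum point of this slack or of a minorant of it. So only one point needs checking, and the check is the same for all three methods. For the method of FISTA type, set in a Hilbert space, we assume that the gradient is globally Lipschitz and that each constraint set contains the current iterate. Examples show that the original statement is false if either assumption is omitted.

**Key words.** Convex optimization, accelerated proximal gradient method, Bregman function, dual averaging, duality gap, iteration complexity.

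## 1 Introduction

We work in a real normed space $\mathcal E$, with dual norm $\|\cdot\|_*$, and study the problem

$$\min_x\ f^P(x):=f(x)+P(x), \tag{1}$$

in which $f,P:\mathcal E\to(-\infty,\infty]$ are proper, lower semicontinuous and convex. The set $C:=\mathrm{dom}P$ is closed, $f$ is differentiable near $C$, and there is an $L>0$ with

$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|\qquad\forall x,y\in C. \tag{2}$$

Write $\ell_f(x;y):=f(y)+\langle\nabla f(y),x-y\rangle+P(x)$. Convexity of $f$, and integration of (2) along a segment, give

$$\ell_f(x;y)\le f^P(x)\le \ell_f(x;y)+\frac L2\|x-y\|^2\qquad\forall x,y\in C. \tag{3}$$

Proximity is measured by a convex function $h$, differentiable near $C$, whose Bregman distance satisfies

$$D(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ \ge\ \frac12\|x-y\|^2\qquad\forall x,y\in C. \tag{4}$$

Nesterov [17, 18, 19] found three methods for smooth convex minimization that reach accuracy $\epsilon$ in $O(\sqrt{L/\epsilon})$ iterations. Tseng [20] organized these and their descendants [2, 3, 15] into three algorithms for (1). His main result [20, Propositions 1–3, Corollaries 1–3] bounds their objective error and, following [16, 19], their duality gap. Each algorithm is given its own chain of inequalities. (His $O(L/\epsilon)$ result for variational inequalities is separate and is not treated here.)

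Many other proofs have appeared since. They use proximal point arguments and Lyapunov functions [1, 6], approximate duality [7, 10], or regret bounds [12, 21]. The shortest we know for a single method views an accelerated step as an ordinary gradient step on a contracted copy of a smooth objective. It is reported in [9, Section 4.5], and the contraction also underlies [8]. The closest work to ours in scope is that of Ito and Fukuda [11]. They treat the one-projection forms of two of Tseng's algorithms together, by imposing axioms on a sequence of auxiliary functions and verifying the axioms for each algorithm; also see [13].

Our proof takes the comparison point $x$ out of the calculation. We regard the slack in the desired estimate as a function of $x$. It is convex, because $h(x)$ cancels. The first algorithm turns out to minimize this slack, the second a minorant of it, and the third the accumulated slack. It then suffices to check the sign at the minimum point, which takes one line common to all three.

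We obtain Tseng's results with the same constants. For Algorithms 1 and 3 no hypothesis is added. For Algorithm 2 we add the two hypotheses named in the abstract, which the proof in [20] uses tacitly and which cannot be omitted (Section 4). Section 5 compares the proof with earlier ones.

## 2 A basic property of Bregman functions

The term $h(x)$ cancels in a difference of two distances from $x$, so

$$x\mapsto D(x,z)-D(x,z')\quad\text{is affine.} \tag{5}$$

Beyond this we need only the classical fact that a fixed point of a proximal map is a minimum point. It is a form of the three-point inequality [5, Lemma 3.2].

**Property 1** *Let $r$ be a finite convex function on a convex set $X\subseteq\mathrm{dom}\,h$, and let $h$ be differentiable at $z\in X$. If $z$ minimizes $r+LD(\cdot,z)$ over $X$, then $z$ minimizes $r$ over $X$.*

**Proof.** For $x\in X$, $0<t\le1$ and $u=z+t(x-z)$,

$$t\,(r(x)-r(z))\ \ge\ r(u)-r(z)\ \ge\ -LD(u,z)\ =\ o(t).$$

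Divide by $t$ and let $t\to0$. ■

## 3 1-memory and ∞-memory $O(\sqrt{L/\epsilon})$ methods for convex optimization

We first recall the algorithms of [20], keeping their numbering. Each uses a starting point $x_0\in C$, closed convex sets $X_k$ that meet $C$, and parameters $0<\theta_k\le1$ and $\vartheta_k\ge\theta_k$ with

$$\frac{1-\theta_{k+1}}{\theta_{k+1}\vartheta_{k+1}}\le\frac1{\theta_k\vartheta_k},\qquad k=0,1,\dots \tag{6}$$

Our statements concern sequences that the algorithms generate, so the indicated minima are taken to be attained. Abbreviate

$$T_kx:=(1-\theta_k)x_k+\theta_kx,\qquad \ell_k(x):=\ell_f(x;y_k),\qquad Q_k(x):=\ell_k(x)+\frac L2\|x-y_k\|^2 .$$

**Algorithm 1** *Take $\vartheta_k=\theta_k$ and $z_0\in C$. For $k=0,1,\dots$, set*

$$y_k=T_kz_k, \tag{7}$$

$$z_{k+1}=\arg\min_{x\in X_k}\{\ell_k(x)+\theta_kLD(x,z_k)\}, \tag{8}$$

*and take any $x_{k+1}$ with*

$$Q_k(x_{k+1})\le Q_k(T_kz_{k+1}). \tag{9}$$

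For the next algorithm, $\mathcal E$ is a Hilbert space, $h=\frac12\|\cdot\|^2$, and $f$ is differentiable and satisfies (2) on all of $\mathcal E$. Then (3) and (4) also hold on all of $\mathcal E$.

**Algorithm 2** *Take $\vartheta_k=\theta_k$, $\theta_{-1}=\theta_0$ and $x_{-1}=x_0$. For $k=0,1,\dots$, set*

$$y_k=x_k+\theta_k(\theta_{k-1}^{-1}-1)(x_k-x_{k-1}),\qquad x_{k+1}=\arg\min_{x\in X_k}Q_k(x). \tag{10}$$

**Algorithm 3** *Take equality in (6), nested sets $\mathcal E=X_{-1}\supseteq X_0\supseteq X_1\supseteq\cdots$, and $z_0=\arg\min_{x\in C}h(x)$. Iterate as in Algorithm 1, with (8) replaced by*

$$z_{k+1}=\arg\min_{x\in X_k}\Big\{\sum_{i=0}^k\frac{\ell_i(x)}{\vartheta_i}+Lh(x)\Big\}. \tag{11}$$

*In the modified version, (9) is replaced by $x_{k+1}=T_k\hat z_{k+1}$, where $\hat z_{k+1}$ is the minimum point in (8).*

Note 1: In Algorithms 1 and 3, all iterates lie in $C$ by induction. In Algorithm 2 we have $x_k\in C$, and we define $z_k:=x_{k-1}+\theta_{k-1}^{-1}(x_k-x_{k-1})$. Then $z_0=x_0$, $y_k=T_kz_k$ and $x_{k+1}=T_kz_{k+1}$. Thus (7) and (9) hold for Algorithm 2 as well.

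Note 2: Besides $X_k=\mathcal E$, the choice proposed in [20] is a finite intersection of cuts

$$\Big\{x\ \Big|\ \sum_i\alpha_i\big(\ell_f(x;w_i)-f^P(w_i)\big)\le\epsilon\Big\},\qquad w_i\in C,\quad\alpha_i\ge0,\quad\sum_i\alpha_i=1. \tag{12}$$

By (3), such a set contains every $x$ with $f^P(x)\le\inf f^P+\epsilon$.

Define the slack of iteration $k$ and the accumulated slack by

$$r_k(x):=\frac{(1-\theta_k)f^P(x_k)+\theta_k\ell_k(x)-f^P(x_{k+1})}{\theta_k\vartheta_k}+LD(x,z_k)-LD(x,z_{k+1}),$$

$$R_k(x):=L\langle\nabla h(z_0),x-z_0\rangle+\sum_{i=0}^kr_i(x)\qquad(k\ge-1).$$

**Proposition 1** *Let $k\ge0$ and $x\in C$.*

(a) *For Algorithm 1, $r_k(x)\ge0$ if $x\in X_k$.*

(b) *For Algorithm 2, $r_k(x)\ge0$ if $T_kx\in X_k$, and in particular if $x,x_k\in X_k$.*

(c) *For either version of Algorithm 3, $R_k(x)\ge R_k(z_{k+1})\ge R_{k-1}(z_k)\ge0$ if $x\in X_k$.*

**Proof.** Since $\ell_k$ is convex and $\ell_k(x_k)\le f^P(x_k)$, the function

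$$s_k(x):=\frac{\ell_k(T_kx)-f^P(x_{k+1})}{\theta_k\vartheta_k}+LD(x,z_k)-LD(x,z_{k+1})$$

is a minorant of $r_k$. By (5), the functions $r_k$, $s_k$ and $R_k$ are convex.

*The sign at one point.* We have $T_kz_{k+1}-y_k=\theta_k(z_{k+1}-z_k)$ and $\theta_k\le\vartheta_k$. Hence (3), (9) and (4), in this order, give

$$f^P(x_{k+1})\le Q_k(x_{k+1})\le Q_k(T_kz_{k+1})\le\ell_k(T_kz_{k+1})+\theta_k\vartheta_kLD(z_{k+1},z_k). \tag{13}$$

That is, $0\le s_k(z_{k+1})\le r_k(z_{k+1})$.

*This point is a minimum point.* By (8), (10) and (11), $z_{k+1}$ minimizes the third entry of the relevant row below over the set shown. By Property 1, it also minimizes the second entry over that set.

| Algorithm | function | function $+\,LD(\cdot,z_{k+1})$, up to a constant | set |
|---|---|---|---|
| 1 | $r_k$ | $\ell_k/\theta_k+LD(\cdot,z_k)$ | $X_k\cap C$ |
| 2 | $s_k$ | $(Q_k\circ T_k)/\theta_k^2$ | $T_k^{-1}(X_k\cap C)$ |
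| 3 | $R_k$ | $\sum_{i=0}^k\ell_i/\vartheta_i+Lh$ | $X_k\cap C$ |

This proves (a), (b) and the first inequality in (c). The last row also holds for $k=-1$, by the choice of $z_0$. Since $z_{k+1}\in X_{k-1}\cap C$,

$$R_k(z_{k+1})=R_{k-1}(z_{k+1})+r_k(z_{k+1})\ \ge\ R_{k-1}(z_k)\ \ge\ \cdots\ \ge\ R_{-1}(z_0)=0 .$$

For the modified version of Algorithm 3, only $r_k(z_{k+1})\ge0$ has to be rechecked. The same estimates at $\hat z_{k+1}$ give

$$f^P(x_{k+1})\le Q_k(T_k\hat z_{k+1})\le(1-\theta_k)f^P(x_k)+\theta_k\big[\ell_k(\hat z_{k+1})+\theta_kLD(\hat z_{k+1},z_k)\big].$$

The bracket does not decrease when $\hat z_{k+1}$ is replaced by $z_{k+1}\in X_k$. As $\theta_k\le\vartheta_k$, we get $r_k(z_{k+1})\ge0$. ■

When $\vartheta_k=\theta_k$, the inequality $r_k(x)\ge0$ can be rewritten as

$$\frac{f^P(x_{k+1})-f^P(x)}{\theta_k^2}+LD(x,z_{k+1})\le\frac{1-\theta_k}{\theta_k^2}\big(f^P(x_k)-f^P(x)\big)+LD(x,z_k)-\frac{f^P(x)-\ell_k(x)}{\theta_k}. \tag{14}$$

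If $f^P(x)\le f^P(x_{k+1})$, or if (6) is an equality, the factor $1/\theta_k^2$ on the left may be replaced by $(1-\theta_{k+1})/\theta_{k+1}^2$. This gives [20, Proposition 1] and the corrected form of [20, Proposition 2]. The middle inequality in (c), written out, is [20, Proposition 3].

To state the complexity bounds, let $H(x):=D(x,z_0)$ for Algorithms 1 and 2, and $H(x):=h(x)-h(z_0)$ for Algorithm 3. In both cases $H\ge0$ on $C$. Let $S_k:=\sum_{i=0}^k1/\vartheta_i$. If (6) always holds with equality, put $\bar x_k:=x_{k+1}$. Otherwise let $\bar x_k$ be a point of least $f^P$-value among $x_1,\dots,x_{k+1}$.

**Corollary 1** *Run any of the algorithms above with $\theta_0=1$. For Algorithm 2, assume that $x_i\in X_i$ for all $i$.*

(a) *For all $k\ge0$ and $x\in C\cap X_0\cap\dots\cap X_k$,*

$$f^P(\bar x_k)\ \le\ \frac1{S_k}\sum_{i=0}^k\frac{\ell_i(x)}{\vartheta_i}+\theta_k\vartheta_kLH(x)\ \le\ f^P(x)+\theta_k\vartheta_kLH(x). \tag{15}$$

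(b) *Let $\epsilon>0$, $m\in\{1,2\}$, and $\vartheta_k\le2/(k+m)$ for all $k$. If $x\in C$ lies in every $X_k$, then*

$$f^P(\bar x_k)\le f^P(x)+\epsilon\qquad\text{whenever}\qquad k\ge\sqrt{\frac{4LH(x)}\epsilon}-m .$$

(c) *Let $X_k=\mathcal E$ for all $k$, and let $f=\max_{v\in V}\phi(\cdot,v)$ with $V$ convex. Assume that $\phi(x,\cdot)$ is concave for $x\in C$, and that each $\phi(\cdot,v)$ is convex and differentiable near $C$ (on $\mathcal E$ for Algorithm 2). Let $v_i$ maximize $\phi(y_i,\cdot)$ over $V$, and put*

$$\bar v_k:=\frac1{S_k}\sum_{i=0}^k\frac{v_i}{\vartheta_i},\qquad q^P(v):=\inf_{x\in C}\{\phi(x,v)+P(x)\}.$$

*Then*

$$0\ \le\ f^P(\bar x_k)-q^P(\bar v_k)\ \le\ \theta_k\vartheta_kL\sup_{x\in C}H(x).$$

**Proof.** (a) Proposition 1 gives $\sum_{i=0}^kr_i(x)\ge0$ for Algorithms 1 and 2, and $R_k(x)\ge0$ for Algorithm 3. The distances telescope and $D(x,z_{k+1})\ge0$, so in every case

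$$\sum_{i=0}^k\frac{f^P(x_{i+1})-(1-\theta_i)f^P(x_i)}{\theta_i\vartheta_i}\ \le\ \sum_{i=0}^k\frac{\ell_i(x)}{\vartheta_i}+LH(x).$$

On the left, $f^P(x_0)$ has coefficient $0$ and $f^P(x_{k+1})$ has coefficient $1/(\theta_k\vartheta_k)$. The other coefficients are nonnegative by (6), and zero in the equality case. Together they add up to $S_k$. Hence the left side is at least $S_kf^P(\bar x_k)$, and $S_k\ge1/(\theta_k\vartheta_k)$. Divide by $S_k$ and use $\ell_i\le f^P$.

(b) Insert $\theta_k\vartheta_k\le4/(k+m)^2$ in (15).

(c) The nonnegative function $f-\phi(\cdot,v_i)$ vanishes at $y_i$, so its gradient vanishes there too. Convexity of $\phi(\cdot,v_i)$ then gives $\ell_i\le\phi(\cdot,v_i)+P$ on $C$. By concavity, the average in (15) is at most $\phi(x,\bar v_k)+P(x)$. Bound $H$ by its supremum and take the infimum over $x\in C$. The lower bound holds because $\phi(\cdot,\bar v_k)\le f$. ■

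In the equality case the proof shows that $S_k=1/(\theta_k\vartheta_k)$, and hence $\bar v_k=(1-\theta_k)\bar v_{k-1}+\theta_kv_k$. Thus (a) contains [20, Corollary 3(a)]. With Note 2, (b) contains Corollaries 1(a) and 3(b) of [20], while (c) contains Corollaries 1(b) and 3(c). For Algorithm 2, (b) and (c) give the corrected form of [20, Corollary 2]. Part (c) needs no finite dimension, compactness or strict concavity. For the best iterate, it also allows strict inequality in (6).

## 4 Two examples

In [20], Algorithm 2 is analyzed without the condition $x_k\in X_k$, and with (2) assumed only on $C$. We show that each omission makes the statement false. In both examples $\mathcal E=\Re$, $x_0=1$ and $\theta_k=2/(k+2)$, so that

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad\beta_k=\frac{k-1}{k+2}\quad(k\ge1).$$

**Example 1** (the sets $X_k$ exclude $x_k$). Let $P\equiv0$ and $f(x)=x^2/2$. Every $L\ge1$ satisfies (2), and $x_{k+1}$ is the projection of $p_k:=(1-1/L)y_k$ onto $X_k$. Take $X_k=\Re$ for $k<28$. As $L\to\infty$, the numbers $x_0,\dots,x_{28},p_{28}$ tend to $1$. Fix $L\ge10$ so that they all lie in $[\frac12,\frac32]$, and put $c:=x_{28}/10$.

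From $k=28$ on, let $X_k$ cycle through $[-c,c]$, $[-6c,6c]$, $[-10c,10c]$. Then $(x_{28},x_{29})=(10c,c)$. Since $1-1/L\ge0.9$ and $\beta_k\ge0.9$ for $k\ge28$, the next three steps are as follows.

| $(x_{k-1},x_k)$ | upper bound on $p_k$ | $X_k$ | $x_{k+1}$ |
|---|---|---|---|
| $(10c,\ c)$ | $-6.39c$ | $[-6c,6c]$ | $-6c$ |
| $(c,\ -6c)$ | $-11.07c$ | $[-10c,10c]$ | $-10c$ |
| $(-6c,\ -10c)$ | $-12.24c$ | $[-c,c]$ | $-c$ |

We arrive at $(-10c,-c)$, and the pattern repeats with signs reversed. So $|x_k|\ge c$ for every $k$.

Now take $\epsilon=c^2/4$. Any $t\ge c$ equals $w+\epsilon/w$ for some $w>0$, and then $[-t,t]$ is the intersection of the cuts (12) at $w$ and at $-w$. Thus every $X_k$ is of the form allowed in [20]. Yet $f(x_k)\ge f(0)+2\epsilon$ for all $k$. This contradicts [20, Corollary 2(a)], and also [20, Proposition 2], which would force $f(x_k)\to0$.

**Example 2** (the bound (2) holds only on $C$). Let $P$ be the indicator function of $[0,1]$, $f(x)=x+13\min\{x,0\}^2$, $L=2$ and $X_k=\Re$. Then

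$$x_1=\tfrac12,\qquad x_2=0,\qquad z_2=-\tfrac14,\qquad y_2=-\tfrac18,\qquad f'(y_2)=-\tfrac94,\qquad x_3=1 .$$

For $k=2$ and $x=0$, the right side of (14) is at most $1/16$. The left side is at least $15/4$, even with the smaller factor $(1-\theta_3)/\theta_3^2$. So [20, Proposition 2] fails again.

Both of our added hypotheses hold in the setting of FISTA [3], where $X_k=\mathcal E$ and $\nabla f$ is globally Lipschitz.

## 5 Discussions and extensions

The elementary estimates above are not new. The chain (13) and the bound $s_k\le r_k$ make up the opening steps of Tseng's proof for Algorithm 1, which he traces to [15]. The map $T_k$ is the contraction of [8, 9]. The induction in Proposition 1(c) is that of Nesterov [19], known in online learning as the be-the-leader argument [14]. Keeping the nonnegative coefficients left over by (6) is familiar from [4]. Our contribution is the observation recorded in the table of Section 3, which makes (13) sufficient for all three algorithms.

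The saving can be stated concretely. In [20], Propositions 1–3 and Corollary 3(a) rest on four displayed chains of six, seven, five and five relations, and on two properties of $D$. Here they rest on (13), the bound $s_k\le r_k$, Property 1, a one-line induction and one summation. The case distinction on the sign of $f^P(x_i)-f^P(x)$ and the appeal to Danskin's theorem also disappear. Compared with later work, there are no axioms for auxiliary functions to verify [11], no conjugate functions [10], and no separate regret theorem [12, 21]. For one method on a smooth Euclidean problem, our argument is about as long as the one reported in [9]. Our claim of greater simplicity concerns the whole theorem: three methods, the term $P$, Bregman distances, the sets $X_k$ and the duality gap.

Finally, the proof uses only that $h$ is finite on $C$ and differentiable at the points $z_k$, with (4) holding for $y=z_k$. It therefore applies unchanged to Algorithms 1 and 3 with the entropy kernel on the simplex, provided the $z_k$ have positive components; compare [20, Section 7].
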